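# TOPRANKING: A FIXED SUBSET SIZE MAKES THE BEST ELEMENT HARD TO LEARN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the computational cost of learning to predict the best of $m$ elements from the winners of random subsets. The best element is assumed to be separated from the others by a hyperplane with a margin, while the rest of each ranking is arbitrary. It is shown that if all subsets have the same size, no polynomial-time learner is right even 1% of the time, although each subset may contain 99% of the elements. This holds for all algorithms, assuming subexponential hardness of Learning With Errors. In contrast, if one more element is withheld in half of the tasks, a perceptron reaches any accuracy in polynomial time. A constant number of consecutive sizes suffices whenever the subsets contain a constant fraction of the elements.

*Index Terms*— Ranking, Partial Information, PAC Learning, Computational Hardness.

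## 1. INTRODUCTION

A recommender system should name the product that a customer likes best, but it only sees choices from part of the catalogue. Pelckmans and Suykens [1] called this problem *topranking*, and proposed a quadratic program for it. Their realizable case asks for a linear score that puts the best element first. Their hard-margin program needs more: the score must also explain the winner of every observed subset from which the best element is absent. We ask whether a model of the best element alone permits efficient learning. The answer depends on a convention adopted in [1] for convenience, namely that all subsets have the same size.

The model is as follows. A **task** $(x,\pi)$ consists of a context $x$ and a ranking $\pi=(\pi_1,\dots,\pi_m)$ of $[m]$, with **top** $\pi_1$. The context determines feature vectors $\varphi_1,\dots,\varphi_m$ in the unit ball of $\mathbb R^d$. Tasks are i.i.d. For each of $L$ tasks, a **menu** $S\subseteq[m]$ is drawn independently of the task, uniformly among the sets of its size $n$. The learner sees $(x,S,r)$, where the **winner** $r$ is the first element of $S$ in $\pi$. The risk $R$ of a predictor is the probability that it misses the top of a new task.

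The tasks are **top-separable** with margin $\gamma\le1$ if some $w_*$ with $\|w_*\|\le1/\gamma$ satisfies, almost surely,

$$w_*^T(\varphi_{\pi_1}-\varphi_i)\ge1\qquad\forall i\ne\pi_1. \tag{1}$$

The top is **isolated** if the following stronger condition holds:

$$w_*^T\varphi_{\pi_1}\ge1,\qquad w_*^T\varphi_i\le-1\qquad\forall i\ne\pi_1. \tag{2}$$

These correspond to weak and strong separability in [2]. Neither restricts the order below the top.

The main result (Theorem 2) concerns tasks satisfying (2), with $d$ and $1/\gamma$ at most $m^{o(1)}$. With a single menu size, for instance $n=\lfloor0.99m\rfloor$, every polynomial-time learner has risk $1-o(1)$ on some such distribution, under a standard lattice assumption. With the two sizes $n$ and $n-1$, the same distributions are learned efficiently to risk $\epsilon$ from $m^{2+o(1)}/\epsilon$ tasks (Theorem 1 and Corollary 1).

Several lines of work are related.

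1. **Choice Models and Dueling Bandits.** Methods such as [3, 4] model the comparisons between all elements. Methods that avoid such a model use an optimization oracle to handle large classes [5]. Here only the top is modelled, and there is no oracle.

2. **Partial Labels.** An observation says that the top is either the winner or absent. This is a partial label [6], and it makes the problem statistically easy: a wrong prediction is refuted whenever it is shown together with the top. The obstacle found here is computational.

3. **Label Noise.** Halfspaces with Massart noise are efficiently learnable up to the noise rate [7]. Doing substantially better is hard under lattice assumptions [8], as is agnostic learning [9]. For several classes, [10] proves statistical query lower bounds for specially chosen noise matrices. In topranking the noise cannot be chosen freely. The winner is the top with probability exactly $n/m$ in every task, all choices follow a ranking, and the learner sees which elements were absent. Meeting these constraints is the main work below. Our algorithm borrows the inverse-margin weighting of [11, 12].

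4. **Extrapolation from Small Menus.** Signed combinations of win probabilities on small menus approximate those on large menus [13], and similar inversions solve lossy population recovery [14]. Proposition 1 adapts this idea. Theorem 1 needs only the right signs, which is why two sizes can be enough.

The results bear on the design of experiments for recommender systems and for query-relevance learning. In both, it is natural to show lists of one fixed length, as long as the user will tolerate. Shortening some of those lists can make an intractable problem tractable.

We write $(a)_t=a(a-1)\cdots(a-t+1)$, and $I(\cdot)$ for an indicator. For a signed measure on a finite set, $\|\nu\|_1$ is the sum of its absolute values. Section 2 describes the algorithm and Section 3 analyses it. Section 4 proves the hardness result, and Section 5 gives a numerical example.

## 2. A REWEIGHTED PERCEPTRON FOR TOPRANKING

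An element with exactly $t$ elements above it wins a random menu of size $n$ with probability

$$\omega_t(n)=\frac nm\,\frac{(m-n)_t}{(m-1)_t},\qquad 0\le t<m. \tag{3}$$

These probabilities sum to one. Now let the size $n$ be random, and give a menu of size $n$ a real weight $\lambda(n)$. Put $\sigma_t=E[\lambda(n)\omega_t(n)]$. The weights are called **admissible** if

$$\sum_t\sigma_t=E[\lambda(n)]=1\qquad\text{and}\qquad\sigma_t\le0\quad\forall t\ge1. \tag{4}$$

Thus only the top receives positive expected weight, and it outweighs all other elements together. This is impossible with a single size $n<m$. Define

$$v=E[\lambda(n)^2],\qquad\kappa=\frac{E[n(n-1)]}{m(m-1)}.$$

The algorithm starts from $w=0$. On each task it predicts $a=\arg\max_iw^T\varphi_i$, with a fixed rule for ties. It then observes $(S,r)$ and updates

$$w\leftarrow\begin{cases}w-I(a\in S,\ r\ne a)\,\varphi_a&\text{if }w^T\varphi_a>0,\\[4pt] w+\dfrac{\lambda(|S|)}{v}\,\dfrac{\varphi_r}{1-w^T\varphi_r}&\text{if }w^T\varphi_a\le0.\end{cases} \tag{5}$$

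A step takes $O(md)$ arithmetic operations. Since $w$ is a combination of feature vectors, kernels can be used.

## 3. PROBABILISTIC GUARANTEES

Let $w_l$ be the vector held before task $l$, and $R(w_l)$ the risk of its prediction rule.

**Theorem 1 (Mistake Bound)** *Under (2) and (4), for every $L$,*

$$\sum_{l=1}^LE[R(w_l)]\le\frac{\max(v,1/\kappa)}{\gamma^2}. \tag{6}$$

*In particular, a uniformly chosen iterate has expected risk at most $\max(v,1/\kappa)/(\gamma^2L)$.*

*Proof:* Fix $w$ and a task. We bound the expected change of $\|w-w_*\|^2$ over the draw of the menu.

Suppose that $w^T\varphi_a>0$. If $a=\pi_1$, there is no update. Otherwise an update occurs whenever the menu contains both $a$ and $\pi_1$, which has probability $\kappa$. Every such update changes the squared distance by

$$-2(w-w_*)^T\varphi_a+\|\varphi_a\|^2\le-1.$$

Suppose instead that $w^T\varphi_a\le0$, so that all scores are nonpositive. By (2), the ratio

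$$u_i=\frac{w_*^T\varphi_i-w^T\varphi_i}{1-w^T\varphi_i}$$

is at least one for the top, and at most one for every other element. Let $g=\lambda(|S|)\varphi_r/(1-w^T\varphi_r)$. Then (4) gives

$$E[(w_*-w)^Tg]=\sum_t\sigma_tu_{\pi_{t+1}}\ge\sum_t\sigma_t=1.$$

Also $E\|g\|^2\le v$. The expected change is therefore at most $-2/v+1/v=-1/v$.

In both cases the expected decrease is at least $\min(\kappa,1/v)\,I(a\ne\pi_1)$. The initial squared distance is at most $1/\gamma^2$, and summing over the tasks proves (6). □

It remains to find admissible weights.

**Corollary 1 (Two Sizes)** *Let the menu size be $n$ or $n'$ with equal probability, where $n'<n<m$ and $n+n'>m$. Then admissible weights exist for which (6) is $O(m^4/\gamma^2)$. If $n'=n-1$ and $n\ge0.6m$, it is $O(m^2/\gamma^2)$.*

*Proof:* Let $N=n'(m-n')-n(m-n)=(n-n')(n+n'-m)\ge1$, and take

$$\lambda(n)=\frac{2n'(m-n')}N,\qquad\lambda(n')=-\frac{2n(m-n)}N. \tag{7}$$

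The mean weight is one. For $t\ge1$, equation (3) gives

$$\sigma_t=\frac{nn'(m-n)(m-n')}{Nm\,(m-1)_t}\Big[(m-n-1)_{t-1}-(m-n'-1)_{t-1}\Big]\le0.$$

Finally $|\lambda|\le m^2/(2N)$ and $1/\kappa\le m^2$. In the second case $N=\Omega(m)$. □

**Corollary 2 (Any Fixed Fraction)** *For every $q\in(0,1)$ there is a constant $K$ with the following property. If $m$ is large, $qm\le n\le m-K$, and the size is uniform on $\{n,\dots,n+K\}$, then admissible weights exist for which (6) is $O_q(m^{4K}/\gamma^2)$.*

*Proof:* The measure on the nonnegative integers with masses $(1+t)(1-q/2)^t$ has an exponential moment, so polynomials are dense in its $L_2$ space. Approximating the indicator of zero and rescaling gives a polynomial $\psi$, depending only on $q$, with

$$\psi(0)=1,\qquad\sum_{t\ge1}t\,\psi(t)^2(1-q/2)^t\le\tfrac12.$$

Let $K=2\deg\psi+1$ and $h=m-n$. For large $m$ one has $\omega_t(n)\le(n/m)(1-q/2)^t$. Hence the sequence $(1-t)\psi(t)^2\omega_t(n)$ is nonpositive for $t\ge1$ and has sum at least $q/2$.

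By (3),

$$\omega_t(n+i)=\omega_t(n)\,\frac{n+i}n\,\frac{(h-t)_i}{(h)_i},\qquad0\le i\le K.$$

Newton's formula expands $(1-t)\psi(t)^2$ in the basis $(h-t)_i$ with coefficients $O_q(m^K)$. The sequence above is thus a combination of the $\omega_t(n+i)$ with coefficients $O_q(m^{2K})$. Multiplying these by $K+1$ and dividing by the sum of the sequence gives admissible weights. □

If the sizes are spread more widely, the weaker condition (1) is enough.

**Proposition 1 (Top-Separable Tasks)** *Let $q,\epsilon\in(0,1)$. There is a menu design, showing each element with probability at most $q$, under which tasks satisfying (1) are learned to expected risk $\epsilon$ with $d\,(m/\gamma\epsilon)^{O(1/q)}$ arithmetic operations.*

*Proof:* Let $K=\lceil(2/q)\ln(4m/\gamma\epsilon)\rceil$ and $y_i=1-q+iq/(2K)$ for $0\le i\le K$. For each task, draw and record a uniform index $i$, and withhold each element independently with probability $y_i$. Put

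$$b(z)=\prod_{i=0}^K\frac{z-y_i}{1-y_iz},\qquad b_i=-\frac{b(0)}{y_i\,b'(y_i)}.$$

Since $1-y_iy_j\le2q$, one has $|b'(y_i)|\ge i!(K-i)!/(4K)^K$. Hence $|b_i|\le(8e)^K$.

Define $\hat\varphi=(K+1)b_i\varphi_r/(1-y_i)$, with $\hat\varphi=0$ for an empty menu. For a fixed task, $E\hat\varphi=\sum_ib_if(y_i)$, where $f(z)=\sum_t\varphi_{\pi_{t+1}}z^t$. On the unit circle, $|b|=1$ and $\|f\|\le m$. The residue theorem applied to $b(0)f(z)/(zb(z))$ gives

$$\|\varphi_{\pi_1}-E\hat\varphi\|\le m|b(0)|\le me^{-qK/2}\le\gamma\epsilon/4.$$

Start from $w=0$ and predict $a$ as before. Add $\xi(\hat\varphi-\varphi_a)$ to $w$, and project onto the ball of radius $1/\gamma$. By (1) and the choice of $a$,

$$E[(w_*-w)^T(\hat\varphi-\varphi_a)]\ge R(w)-\epsilon/2.$$

Moreover $\|\hat\varphi-\varphi_a\|\le\Gamma=1+2(K+1)(8e)^K/q$. So $\|w-w_*\|^2$ decreases in expectation by at least $2\xi(R(w)-\epsilon/2)-\xi^2\Gamma^2$. With $\xi=1/(\gamma\Gamma\sqrt L)$, the average expected risk is at most $\epsilon/2+\Gamma/(\gamma\sqrt L)$. Take $L=\lceil(2\Gamma/\gamma\epsilon)^2\rceil$. □

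## 4. COMPUTATIONAL LIMITS

From now on all menus have the same size $n$. Write $h=m-n$ and $\eta=h/m$. The hardness result rests on Learning With Errors (LWE) [15].

**Assumption 1 (Subexponential LWE)** *Fix any $\theta<1$. For all large $k$ and every odd $M\in[k^6,k^7]$, no circuit of size $\exp(k^\theta)$ distinguishes independent samples $(u,s^Tu+e\bmod M)$ from uniform samples with advantage $\exp(-k^\theta)$. Here $s$ is drawn once, uniformly from $\{\pm1\}^k$, the vector $u$ is uniform in $\mathbb Z_M^k$, and the integer $e$ has probability proportional to $\exp(-\pi e^2/k^4)$.*

This is a binary-secret version, stated for circuits, of the assumption used in [8]. Binary secrets are as hard as uniform ones, up to a logarithmic factor in the dimension and a polynomial factor in the noise [16].

The plan is as follows. Lemma 1 supplies two indistinguishable laws: $G$ lies on the negative side of a hyperplane, and $W$ lies on the positive side except for a small tail. Giving the top a sample of $W$, and all other elements samples of $G$, hides the top. The tail violates (2), however, and deleting it leaves a gap in the observed distribution that a learner could exploit. Lemmas 2 and 3 fill this gap with other tasks, whose top is positive for a fresh secret. These leave a much smaller gap of their own, and the repair is repeated.

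Lemma 1 follows the constructions with parallel hyperplanes in [8, 9, 17, 18]. We prove a variant with two moduli, because the pointwise bound in (ii) is needed.

**Lemma 1 (Two Indistinguishable Laws)** *Let $k$ be large and $1\le D\le k$. Let $p$ be the least odd integer with $p\ge k^3$, and put $\zeta=2p\exp(-D^2/4k)$. There is a map $\phi$ from a finite set $Z$ into the unit ball, with dimension and evaluation time $k^{O(D)}$, such that the following holds. Each $s\in\{\pm1\}^k$ determines laws $G,W$ on $Z$, a splitting $W=P+T$ into nonnegative measures, and a vector $w_s$ of norm $k^{O(D)}$, with:*

*(i) $w_s^T\phi\ge1$ on the support of $P$, and $w_s^T\phi\le-1$ on the support of $G$.*

*(ii) $\|T\|_1\le\zeta$, and $T(z)\le pG(z)$ for every $z$.*

*(iii) Under Assumption 1, for fixed $\theta<1$ and uniform $s$, circuits of size $\exp(k^\theta)$ have advantage at most $\exp(-k^\theta)$ in distinguishing two sample streams with laws $(G,W)$ from two with laws $(G,G)$.*

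*Proof:* Let $p'=p+10k$ and $M=pp'$. Let $U$ be the law on $\mathbb Z^k$ with independent coordinates, each a sum of two independent uniform variables on the $p$ and the $p'$ integers centred at zero. Let $Z$ be its support. A sample of $U$ is uniform modulo $p$, and also modulo $p'$.

Condition the LWE noise on $|e|\le p$, which changes each sample by less than $\exp(-k)$ in total variation. Given a sample $(u,b)$ and a modulus $\ell\in\{p,p'\}$, put

$$\bar u=\lfloor u\ell/M\rfloor,\qquad\bar b=\lfloor b\ell/M\rfloor,$$

and draw $z$ from $U$ conditioned on $z\equiv\bar u\pmod\ell$. Each of $\bar u$ and $\bar b$ is uniform, so $z$ has law $U$. Rounding and noise contribute an error of at most $k+2$. Hence

$$\bar b\equiv s^Tz+e'\pmod\ell\quad\text{for an integer }|e'|\le2k. \tag{8}$$

Let $W$ be the law of $z$ for $\ell=p$, given $\bar b=0$. Let $G$ be the law of $z$ for $\ell=p'$, given that $\bar b$ avoids

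$$Y=\{ip+y\bmod p':\ |i|\le D,\ |y|\le4k\}.$$

These two conditions have probabilities $1/p$ and at least $1/2$. Call $z$ *central* if $|s^Tz-ip|\le2k$ for some integer $|i|\le D$. Let $P$ be the restriction of $W$ to central points, and $T=W-P$.

For (i), equation (8) shows that $G$ has no central points. Consider

$$-\prod_{|i|\le D}\Big(4(s^Tz-ip)^2-(4k+1)^2\Big).$$

Every factor is an odd integer. Exactly one factor is negative at a central point, and none is negative elsewhere. The expression is thus at least $1$ at central points and at most $-1$ elsewhere. It is a product of $4D+2$ affine forms in $z$, each with coefficient norm at most $k^5$. It therefore equals $w_s^T\phi(z)$ for $\phi(z)=(k^{-4}(1,z))^{\otimes(4D+2)}$, with $\|w_s\|\le k^{O(D)}$.

For (ii), note that $W\le pU$. By (8), every point in the support of $T$ satisfies $|s^Tz-jp|\le2k$ for some $D<|j|\le2k$. In particular $|s^Tz|\ge Dp$. Under $U$, the variable $s^Tz$ is a sum of $2k$ independent centred terms, each with range at most $2p$. Hoeffding's inequality gives $\|T\|_1\le\zeta$.

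At such a point, the experiment with $\ell=p'$ never gives $\bar b\in Y$. Indeed, as $p\equiv-10k\pmod{p'}$, that would require

$$10k(i-j)\equiv y\pmod{p'}\quad\text{with }|i|\le D,\ |y|\le8k.$$

But $0<|10k(i-j)-y|\le30k^2+8k<p'$. Therefore $G(z)\ge U(z)\ge T(z)/p$.

For (iii), both laws can be sampled by rejection from LWE samples, without knowing $s$. This takes $k^{O(1)}$ steps per sample, with error $O(\exp(-k))$. On uniform input, both procedures produce $U$. Assumption 1 with a larger $\theta$ shows that $(G,W)$ and $(G,G)$ are each indistinguishable from $(U,U)$. □

For a signed measure $\nu$ on rankings, let $\mathrm{Obs}(\nu)$ be the induced measure on pairs $(S,r)$. For a measure on tasks, it is the induced measure on $(x,S,r)$. This map is linear, preserves total mass, and does not increase $\|\cdot\|_1$.

The next lemma is where the fixed size is used. It moves a few random elements to the front of a ranking, so that the new top lies in a prescribed set. Nevertheless, almost all menus miss the moved elements with almost exactly the same probability.

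**Lemma 2 (Promotion)** *Let $J,C\ge1$ be integers, let $B\subseteq[m]$ have at least $m/2J$ elements, and put*

$$\beta=\eta^{2JC},\qquad\varepsilon_0=(4Jh^{-1/4})^C+2\exp(-2\sqrt h).$$

*There is a Markov kernel $V$ on rankings such that, from any ranking, the new top is uniform on $B$. Moreover, every signed measure $\nu$ of total mass zero satisfies*

$$\|\mathrm{Obs}(\beta^{-1}V\nu-\nu)\|_1\le\varepsilon_0\|\nu\|_1. \tag{9}$$

*Proof:* A *block* is a sequence of $2J$ independent uniform elements of $[m]$. With $b=|B|/m$, a block meets $B$ with probability $p_0=1-(1-b)^{2J}>1/2$. Hence

$$\chi(A)=1-I(A\text{ meets }B)/p_0$$

lies in $[-1,1]$ and has mean zero. Draw $(A_1,\dots,A_C)$ with density

$$1-\prod_{i=1}^C\chi(A_i)$$

relative to independent blocks. This is a probability density, and it vanishes when no block meets $B$.

The kernel moves all drawn elements to the front. The first drawn element of $B$ goes on top, and the other drawn elements follow in order of first appearance. The remaining elements keep their order. The draw is invariant under permutations of $B$, so the new top is uniform on $B$.

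Fix a menu $S$. Put $b_S=|B\setminus S|/h$ and $p_S=1-(1-b_S)^{2J}$. An independent block misses $S$ with probability $\eta^{2J}$, and given this, it meets $B$ with probability $p_S$. Our draw therefore misses $S$ with probability

$$\beta\big(1-(1-p_S/p_0)^C\big).$$

In that case the winner is unchanged. Otherwise the winner does not depend on the original ranking, so these draws contribute zero when applied to $\nu$. Consequently

$$\mathrm{Obs}(\beta^{-1}V\nu-\nu)(S,r)=-(1-p_S/p_0)^C\,\mathrm{Obs}(\nu)(S,r).$$

Now $|1-p_S/p_0|\le\min(1,4J|b_S-b|)$. By Hoeffding's inequality for sampling without replacement [19], $|b_S-b|>h^{-1/4}$ has probability at most $2\exp(-2\sqrt h)$. Since $\sum_r|\mathrm{Obs}(\nu)(S,r)|\le\Pr(S)\|\nu\|_1$, summing over $S$ proves (9). □

Partition $[m]$ into groups $B_1,\dots,B_J$, each of size at least $m/2J$. Give group $j$ its own secret $s_j$, with measures $G_j,W_j,P_j,T_j$ from Lemma 1. A context is $x=(z_1,\dots,z_m)\in Z^m$. Let $\mathbf G$ be the product law in which $z_i\sim G_j$ for $i\in B_j$.

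Let $V_j$ be the kernel of Lemma 2 for $B_j$, and fix a stationary law $\rho_j=V_j\rho_j$. Neither depends on the secrets, and the top under $\rho_j$ is uniform on $B_j$. Put $\mu_j=(4\zeta/\beta)^{j-1}$.

We will use measures $Q_j(x,\pi)=\mathbf G(x)F_j(x,\pi)$ whose top lies in $B_j$. For a measure $\nu$ on $Z$, let $Q_j[\nu]$ be the result of replacing the factor $G_j(z_{\pi_1})$ of $\mathbf G(x)$ by $\nu(z_{\pi_1})$. This is linear in $\nu$, and $Q_j[G_j]=Q_j$.

**Lemma 3 (Filling the Gap)** *Suppose that $4\zeta\le\beta$. There are nonnegative functions $F_1,\dots,F_J$, with $F_1(x,\pi)=\rho_1(\pi)$, such that:*

*(i) $F_j$ depends only on $\pi$ and on the secrets and coordinates of the groups before $j$.*

*(ii) For each $x$, the measure $F_j(x,\cdot)$ has mass $f_j(x)\le2\mu_j$, and its top is uniform on $B_j$.*

*(iii) For $j<J$, with $\varepsilon_1=2\varepsilon_0+2p\exp(-m\zeta^2/(Jp^2))$,*

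$$\big\|\mathrm{Obs}\big(Q_{j+1}-Q_j[T_j]-\mu_{j+1}\mathbf G\otimes\rho_{j+1}\big)\big\|_1\le\varepsilon_1. \tag{10}$$

*Proof:* Properties (i) and (ii) hold for $j=1$. Given $F_j$, let $\tau=T_j/G_j\in[0,p]$, with $0/0=0$. Let $\bar\tau(x)$ be the average of $\tau(z_i)$ over $i\in B_j$. The density of $Q_j[T_j]$ relative to $\mathbf G$ is $F_j(x,\pi)\tau(z_{\pi_1})$. Truncate it to

$$\Delta(x,\pi)=F_j(x,\pi)\,\tau(z_{\pi_1})\,I(\bar\tau(x)\le2\zeta).$$

Because the top is uniform on $B_j$,

$$g(x):=\sum_\pi\Delta(x,\pi)=f_j(x)\,\bar\tau(x)\,I(\bar\tau(x)\le2\zeta)\le4\zeta\mu_j=\beta\mu_{j+1}.$$

Under $\mathbf G$, the variable $\bar\tau$ averages at least $m/2J$ independent terms in $[0,p]$ with mean at most $\zeta$. Also $f_j\bar\tau\le2p$. By Hoeffding's inequality, truncation removes mass at most $2p\exp(-m\zeta^2/(Jp^2))$.

For each $x$, define

$$F_{j+1}=\beta^{-1}V_{j+1}\Delta+\big(\mu_{j+1}-(\beta^{-1}-1)g\big)\rho_{j+1}. \tag{11}$$

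The bound on $g$ makes both terms nonnegative. Both have a uniform top on $B_{j+1}$, and their total mass is $\mu_{j+1}+g\le2\mu_{j+1}$. Only the secrets and coordinates of groups $1,\dots,j$ have been used. This proves (i) and (ii).

By stationarity,

$$F_{j+1}-\Delta-\mu_{j+1}\rho_{j+1}=\beta^{-1}V_{j+1}\nu-\nu,\qquad\nu=\Delta-g\rho_{j+1}.$$

For each $x$, the measure $\nu$ has total mass zero and $\|\nu\|_1\le2g\le2$. Apply (9), average over $\mathbf G$, and add the truncated mass to obtain (10). □

Remark that the repair of the tail of group $j$ uses $s_j$, but no later secret. The secrets can therefore be removed one at a time, starting from the last.

**Theorem 2 (A Single Size Is Hard)** *Suppose that Assumption 1 holds. Fix $\alpha\in(0,1)$ and put $c=(1-\alpha)/15$. Consider any randomized learner whose training and prediction take total time at most $m^{(\ln m)^c}$. For all large $m$, and every menu size*

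$$2\le n\le m\big(1-\exp(-(\ln m)^\alpha)\big),$$

*there is a task distribution satisfying (2), with $d$ and $1/\gamma$ at most $m^{o(1)}$, on which the learner has expected risk at least $1-\exp(-\sqrt{\ln m})$.*

*Proof:* The proof fixes the parameters, defines the tasks, and then removes the secrets.

*Parameters.* Write $\Lambda=\ln m$, and take

$$k=\lceil\Lambda^{1+3c}\rceil,\quad D=\lceil\Lambda^{1-c}\rceil,\quad J=\lceil\Lambda^{7c}\rceil,\quad C=\lceil\Lambda^{2c}\rceil.$$

Then $k^{O(D)}=m^{o(1)}$ and $h=m^{1-o(1)}$. Furthermore

$$\ln(1/\zeta)=(\tfrac14+o(1))\Lambda^{1-5c},\qquad\ln(1/\beta)\le2JC\Lambda^\alpha=O(\Lambda^{1-6c}).$$

Thus $4\zeta/\beta\le\exp(-\Lambda^{1-5c}/5)$ for large $m$, and Lemma 3 applies.

Call a quantity *negligible* if it is $\exp(-\Omega(\Lambda^{1+2c}))$. Both $\mu_J$ and $\varepsilon_1$ are negligible. For the latter, use $4Jh^{-1/4}\le m^{-1/5}$ and $\zeta/p=m^{-o(1)}$. The learner reads $L\le\exp(\Lambda^{1+c})$ tasks, so multiplication by $LJ$ preserves negligibility.

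*The tasks.* Let the task distribution be the normalization of

$$H=\sum_{j=1}^JQ_j[P_j]. \tag{12}$$

The feature space consists of $J$ copies of the space of Lemma 1. For $i\in B_j$, let $\varphi_i$ equal $\phi(z_i)$ in copy $j$ and zero elsewhere. Put $w_*=(w_{s_1},\dots,w_{s_J})$. In every task, the coordinate of the top lies in the support of its $P_j$. Every other coordinate lies in the support of its $G_j$. Lemma 1(i) gives (2), with $d$ and $\|w_*\|$ at most $m^{o(1)}$.

*Removing the secrets.* Draw the secrets independently and uniformly. Define

$$H_j=\sum_{i<j}Q_i[P_i]+Q_j[W_j]+\sum_{i>j}\mu_i\,\mathbf G\otimes\rho_i.$$

Let $H_j'$ be the same measure with $Q_j[W_j]$ replaced by $Q_j$. All these measures, and $H$, have mass at least $1-\zeta\ge1/2$. Normalizing them therefore increases distances by a factor of at most four.

For any of these measures $X$, train the learner on observations from the normalization of $X$, and test it on an independent task from the probability law $Q_1[W_1]$. Let $A(X)$ be the probability that it names the top, averaged over the secrets. We make three comparisons.

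First, $\|H-H_J\|_1=\|Q_J[T_J]\|_1\le2\mu_J$. So $A(H)$ and $A(H_J)$ differ negligibly.

Second, since $W_j=P_j+T_j$,

$$H'_{j+1}-H_j=Q_{j+1}-Q_j[T_j]-\mu_{j+1}\mathbf G\otimes\rho_{j+1}.$$

By (10), $A(H'_{j+1})$ and $A(H_j)$ differ negligibly.

Third, $A(H_j)$ and $A(H'_j)$ differ negligibly for $j\ge2$. To see this, first draw everything except $s_j$ and the coordinates in $B_j$. That is, draw the other secrets, the learner's coins, and each task's mixture component, ranking, menu and remaining coordinates. By Lemma 3(i), these data are independent of $s_j$ and have the same law in both experiments.

Given these data and $s_j$, the coordinates in $B_j$ are independent. They all have law $G_j$, except that under $H_j$ the tops in component $j$ have law $W_j$. By averaging, the data can be fixed without reducing the difference in success probabilities. A circuit with these data built in fills the missing coordinates from two sample streams, runs the learner, and checks its answer. It has size $\exp(O(\Lambda^{1+c}))$. Lemma 1(iii), with $\theta=(1+2c)/(1+3c)$, shows that its advantage is negligible.

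Following the chain $H,H_J,H'_J,H_{J-1},\dots,H'_2,H_1$ shows that $A(H)$ and $A(H_1)$ differ negligibly. Apply the circuit argument once more for $j=1$, now replacing $W_1$ by $G_1$ in the test task as well. The test task then has law $\mathbf G\otimes\rho_1$. Its top is uniform on $B_1$ and independent of everything the learner sees. Hence $A(H)$ is at most $2J/m$ plus a negligible term.

Finally,

$$\|H-Q_1[W_1]\|_1\le\zeta+2\sum_{j\ge2}\mu_j=O(\zeta/\beta).$$

On a test task from (12), the success probability is therefore at most $2J/m+O(\zeta/\beta)$ plus a negligible term. Since $1-5c>2/3$, this is below $\exp(-\sqrt\Lambda)$ for large $m$. The bound holds on average over the secrets, and so for some choice of them. □

The theorem places no restriction on the form of the predictor. It covers the soft-margin program of [1] with any efficiently computable kernel.

The hard distributions need very few observations if time is unlimited. There are only $2^{kJ}$ candidates for $w_*$. Discard a candidate whenever its prediction is shown and loses. The true vector is never discarded, while one of risk above $\epsilon$ is discarded with probability at least $\kappa\epsilon$ per task. Thus $(kJ+\ln(1/\delta))/(\kappa\epsilon)$ tasks suffice with probability $1-\delta$. For fixed $n/m$, $\epsilon$ and $\delta$, this is polylogarithmic in $m$.

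## 5. ILLUSTRATION

Consider $m=100$ products, as in the warehouse example of [1], and show each customer either 90 or 89 of them. The table evaluates (3) and (7).

| Position in the ranking | Wins at size 90 | Wins at size 89 | Expected weight $\sigma_t$ |
|---|---|---|---|
| 1 | 0.9000 | 0.8900 | 1.0139 |
| 2 | 0.0909 | 0.0989 | 0 |
| 3 | 0.0083 | 0.0101 | −0.0115 |
| 4 | 0.0007 | 0.0009 | −0.0021 |

The two win distributions are close. Their weighted difference cancels the runner-up, and turns every lower-ranked winner into a correctly signed negative example. Theorem 1 bounds the expected total number of mistakes by $567/\gamma^2$. With sizes 90 and 50, the bound drops to $5.52/\gamma^2$, although the customers see fewer products. Theorem 2 is asymptotic and makes no claim at this value of $m$.

## 6. DISCUSSION

This paper asked whether the best element can be learned efficiently from partial observations when the rest of the ranking is not modelled. With one menu size it cannot, under Assumption 1, even if the fraction of withheld elements tends to zero. With varying sizes it can, unconditionally, whenever a constant fraction of the elements is shown.

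Two questions remain. Theorem 2 does not cover menus that omit only a handful of elements, such as $n=m-1$. Also, the guarantees for a constant number of sizes assume an isolated top, while Proposition 1 handles (1) with widely spread sizes. We do not know whether two sizes suffice under (1) alone.
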